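# The Exact Shot Exponent of Learning Pauli Noise Mitigation from Task Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Naved, Xie, Szpankowski and Grama propose learning an inverse Pauli–Lindblad noise model from a classification loss, in place of calibrating the device. We determine the worst-case price of doing so. Suppose the noise rates sum to at most $s$, their known upper bounds sum to at most $\kappa s$, and the learner observes only the circuit's $\pm1$ output on unknown data states. With known rates, error cancellation costs $O(\Gamma^2)$ shots, where $\Gamma=e^{2s}$. For every fixed $\kappa>1$, we prove that matching the noiseless loss at given angles, to constant accuracy, has minimax cost
$$\Gamma^{\,1+\frac{\kappa\ln\kappa}{\kappa-1}+o(1)}\qquad(s\to\infty).$$
The cost covers training and one prediction. The lower bound holds for all adaptive learners. The matching algorithm uses a reweighted inverse with clipped predictions and an exhaustive classical search. Its shot count is independent of the numbers of qubits, gates and data points. We also construct trainable circuits of size $L$ on which calibration followed by cancellation has polynomial cost, while learning from task outputs needs $L^{\Omega(\log L)}$ shots.

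## 1 Introduction

Probabilistic error cancellation (PEC) recovers a noiseless expectation value from a signed combination of noisy circuits [2]. For Pauli–Lindblad noise of total rate $s$, the weights have $\ell_1$ norm $\Gamma=e^{2s}$, so a prediction of constant accuracy costs $O(\Gamma^2)$ shots [3]. Computing the weights requires the noise rates, which normally come from a separate calibration experiment.

Naved et al. [1] dispense with that experiment. They treat the inverse rates $\sigma$ as trainable parameters of a parameterized quantum circuit (PQC), confine them to a box known to contain the true rates, and minimize the task loss. Their shot bound for one gradient is proportional to $\Gamma_\sigma^4$, where $\Gamma_\sigma=e^{2\|\sigma\|_1}$, and to the number of coordinates updated. It is natural to ask whether a better training method could reach the $\Gamma^2$ of calibrated PEC. The general lower bounds for mitigation [6–8] cannot decide this. They also apply when the noise is known, so they never exceed the cost of PEC.

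In this paper, we show that the answer depends on how loose the box is. Uncertainty by a constant factor in the rates changes the *exponent* of $\Gamma$, and we compute the new exponent exactly.

**Main Contributions:** All results concern learners that see only the $\pm1$ task output, as the algorithm of [1] does. Let
$$\alpha(\kappa)=1+\frac{\kappa\ln\kappa}{\kappa-1}.$$

1. In the worst case, training and making one prediction costs at least $\Gamma^{\alpha(\kappa)-o(1)}$ shots. This holds even if the circuit, the observable and the optimal angles are known.
2. At given angles, $\Gamma^{\alpha(\kappa)+o(1)}$ nonadaptive shots suffice to match the noiseless loss with clipped predictions, for every circuit and data set.
3. For a family of circuits with trainable angles and single-qubit readout, learning from task outputs is superpolynomially more expensive than calibrating first.

Section 2 fixes notation and Section 3 states the results. Section 4 compares the exponents, Section 5 reviews earlier work, and Section 6 discusses limitations. The proofs are in Appendix A.

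## 2 Preliminaries

### 2.1 Circuit and Noise Model

A PQC consists of fixed gates and Pauli rotations, followed by measurement of an observable $\mathcal M$ with eigenvalues $\pm1$. We index the noise terms of the whole circuit by $k\in[m]$. Term $k$ applies a known Pauli string $P_k$ after a known gate, independently, with probability $(1-e^{-2\lambda_k})/2$. The data set is $\mathcal D=\{(\rho_t,y_t)\}$ with $y_t\in\{-1,1\}$, and $\mathbb E_t$ is the uniform average over it.

A *setting* $q$ specifies all angles and any Pauli strings inserted after the gates. A *shot* runs the noisy circuit on a fresh copy of $\rho_t$ in setting $q$. It returns a $\pm1$ outcome, whose mean we denote by $g_t(q)$.

At fixed angles, a vector $u\in\mathbb F_2^m$ denotes the setting that inserts $P_k$ at the location of term $k$ whenever $u_k=1$. Let $\Pi_k$ act on functions of $u$ by flipping coordinate $k$. If $g_t^0(u)$ is the mean outcome without noise, then
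$$g_t=T_\lambda g_t^0,\qquad T_\lambda=\exp\Big(\sum_k\lambda_k(\Pi_k-1)\Big).\tag{1}$$
The $\Pi_k$ commute. We use the operator norm induced by the supremum norm. For a linear combination of distinct products of the $\Pi_k$, it equals the $\ell_1$ norm of the coefficients.

### 2.2 Noise-Mitigated Predictors

A *predictor* is a finitely supported real weighting $w$ of settings. Its value and loss are
$$F_w(t)=\sum_qw(q)g_t(q),\qquad \mathcal L(w)=\mathbb E_t\big(y_t-[F_w(t)]\big)^2,$$
where $[\cdot]$ clips to $[-1,1]$. Clipping never increases the loss, so our lower bounds also hold for the unclipped loss of [1].

The *overhead* of $w$ is $\|w\|_1$. Quasiprobability sampling evaluates $F_w(t)$ to constant accuracy in $O(\|w\|_1^2)$ shots. The noise-mitigated PQC of [1] is the predictor $(T_\sigma^{-1}g_t)(0)$, with overhead $\Gamma_\sigma$.

## 3 The Cost of Integrated Learning

### 3.1 Problem Statement and Assumptions

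An *architecture* consists of the circuit, $\mathcal M$, the noise terms, bounds $B\in\mathbb R_{\ge0}^m$, and reference angles $\theta^\circ$. An *instance* consists of $\lambda$ and $\mathcal D$. We write $\mathcal L_0$ for the loss of the noiseless circuit at $\theta^\circ$.

**Assumption 3.1.** The rates satisfy $0\le\lambda_k\le B_k$ and $\|\lambda\|_1\le s$. The bounds satisfy $\|B\|_1\le\kappa s$.

**Assumption 3.2.** Inserted Paulis, state preparation and measurement are noiseless.

**Assumption 3.3.** The learner knows the architecture, $s$, $\kappa$ and the labels. Its only access to $\lambda$ and the states $\rho_t$ is through shots, for which it may choose $t$ and $q$ adaptively.

The box constraint and Assumption 3.2 are taken from [1]. The training algorithm of [1] satisfies Assumption 3.3.

Define $\mathsf C_\varepsilon(s,\kappa)$ as the infimum of all $C$ with the following property. For every architecture there is a learner that uses at most $C$ shots, outputs a predictor with $\|w\|_1^2\le C$, and on every instance achieves $\mathcal L(w)\le\mathcal L_0+\varepsilon$ with probability at least $2/3$.

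Throughout, we fix $\varepsilon\in(0,1)$ and $\kappa_0>1$. Asymptotic notation refers to $s\to\infty$ and is uniform over $\kappa\ge\kappa_0$. We put
$$\Gamma=e^{2s},\qquad R=\sqrt\kappa,\qquad \nu=\frac{2\kappa s}{\kappa-1},$$
so that $\nu=\Theta(s)$ and $\Gamma^{\alpha(\kappa)}=e^{2s}\kappa^\nu$.

**Theorem 3.1.** *Under Assumptions 3.1–3.3,*
$$\Gamma^{\alpha(\kappa)}\,\kappa^{-O(s^{1/3})}\ \le\ \mathsf C_\varepsilon(s,\kappa)\ \le\ \Gamma^{\alpha(\kappa)}\,\kappa^{O(s^{1/3}\ln^{2/3}s)}.$$

This follows from Theorems 3.2 and 3.4 below.

### 3.2 Lower Bound

**Theorem 3.2.** *Under Assumptions 3.1–3.3, there is an architecture with $O(\kappa^2s^2)$ qubits and one layer of single-qubit gates, and a family of instances with $|\mathcal D|=2$ and $\mathcal L_0=0$, such that the following holds. Suppose a learner uses at most $C$ shots, outputs $w$ with $\|w\|_1^2\le C$, and achieves $\mathcal L(w)\le\varepsilon$ with probability at least $2/3$ on each instance. Then $C\ge\Gamma^{\alpha(\kappa)}\kappa^{-O(s^{1/3})}$.*

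The construction, given in Appendix A.2, places the noise on a hidden $1/\kappa$ fraction of the terms. A shot is informative only if its insertions all lie in the hidden set. For $j$ insertions, this has probability at most about $\kappa^{-j}$.

We then choose the noiseless response to $j$ errors to be a Bessel coefficient. Averaging over the noise cancels these coefficients down to about $e^{-s}R^{j-\nu}$. The mean squared signal is therefore at most about $e^{-2s}\kappa^{-\nu}$, whichever $j$ the learner tries.

### 3.3 A Matching Algorithm

The exact inverse in (1) is a scalar multiple of $e^{-sA}$, where $A=s^{-1}\sum_k\lambda_k\Pi_k$. Testing all candidate noise profiles on shared samples multiplies the standard deviation of the degree-$j$ term by $R^j$. We therefore replace $e^{-sz}$ by a function that has small relative error on the unit disc and grows as little as possible up to radius $R$.

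**Lemma 3.3.** *For large $s$ there is an entire function $h(z)=\sum_jh_jz^j$ with real coefficients such that, with $v(z)=h(z)e^{-sz}=\sum_jv_jz^j$,*
$$|h_0-1|+\sum_{j\ge1}|h_j|e^{j/(2s)}=O(s^{-3}),\tag{2}$$
$$G:=\sum_{j\ge0}|v_j|R^j\le R^{\,\nu+O(s^{1/3}\ln^{2/3}s)}.\tag{3}$$

The proof is in Appendix A.3.

By replacing $s$ with $s+1$ and enlarging $B$, we may assume in the algorithm that $\|\lambda\|_1\le s-1$ and $\|B\|_1=\kappa s$. This changes $\Gamma$ by a constant factor and $\Gamma^{\alpha(\kappa)}$ by a factor $\kappa^{O(1)}$.

---

**Algorithm 1** Filtered inverse-noise learning at the angles $\theta^\circ$

1. Set $M=\lceil\kappa s^4\rceil$ and $\tau=\kappa s/M$. Draw $k_1,\dots,k_M$ independently from $B/\|B\|_1$.
2. Call $I\subseteq[M]$ a *candidate* if $\tau|I|\le s$. Its predictor is $F_I(t)=(W_Ig_t)(0)$, where
$$A_I=\frac\tau s\sum_{i\in I}\Pi_{k_i},\qquad W_I=e^{\tau|I|}\,v(A_I).$$
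3. Draw $\lceil Ms^2\rceil$ independent uniform data indices. For each, take $16M$ groups of $\lceil4s^2e^{2s}G^2\rceil$ shots. In each shot, draw $j$ with probability $|v_j|R^j/G$, draw $i_1,\dots,i_j$ independently and uniformly from $[M]$, and insert $P_{k_{i_1}},\dots,P_{k_{i_j}}$.
4. A shot with outcome $o$ gives every candidate the estimate
$$\widehat F_I=e^{\tau|I|}\,G\operatorname{sgn}(v_j)\,R^j\,\mathbf 1[i_1,\dots,i_j\in I]\;o.\tag{4}$$
Estimate $F_I(t)$ by the median of the group means.
5. Return the candidate whose clipped estimates have the smallest empirical loss.

---

**Theorem 3.4.** *Under Assumptions 3.1–3.3, Algorithm 1 uses $\Gamma^{\alpha(\kappa)}\kappa^{O(s^{1/3}\ln^{2/3}s)}$ nonadaptive shots. Its output has overhead $O(\Gamma)$ and involves $O(s^4)$ noise terms. With probability $1-o(1)$, its loss is at most $\mathcal L_0+O(s^{-1/4})$.*

The proof is in Appendix A.4. None of these bounds depends on the number or locality of the noise terms, whose growth is listed as a limitation in [1].

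### 3.4 Separation with Trainable Angles

Theorem 3.2 uses a many-qubit observable and limits the overhead of the output. The next construction needs neither feature, and it gives the learner arbitrary single-qubit rotations between all CNOT gates. Its exponent is smaller, but still grows like $\ln\kappa$.

**Theorem 3.5.** *Let $s$ be an integer and let $\kappa\ge s^2$ be a power of two. Under Assumptions 3.1–3.3, there is an architecture of size $\mathrm{poly}(\kappa)$, made of CNOT gates and trainable single-qubit rotations, with noise only in its first layer and with $\mathcal M=Z$ on one qubit. It has a family of instances with $\mathcal L_0=o(1)$ such that the following holds. For every learner using at most $\Gamma^2\kappa^{\,s-s^{2/3}-1}$ shots, there is an instance on which its output has loss at least $1$ with probability at least $1/2-o(1)$. The output may have any overhead.*

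The constant prediction $0$ also has loss $1$.

**Corollary 3.6.** *There are such circuits, of size $L\to\infty$, on whose instances calibration followed by PEC achieves loss $o(1)$ with $\mathrm{poly}(L)$ shots and $\mathrm{poly}(L)$ overhead. Any learner satisfying Assumption 3.3 needs $L^{\Omega(\log L)}$ shots to achieve loss below $1$ with probability $2/3$ on all these instances.*

Both statements are proved in Appendix A.5.

## 4 Numerical Comparison

Table 1 evaluates the exponents of $\Gamma$. The third row comes from taking $h=1$ in Algorithm 1, which keeps the exact inverse of [1] and gives $G=e^{sR}$. The last row evaluates the factor $\Gamma_\sigma^4$ of [1] at the corner $\sigma=B$ of the box.

Table 1: Exponents of $\Gamma$ when $\|B\|_1=\kappa s$.

| $\kappa$ | 2 | 4 | 10 | 17 | 100 |
|---|---|---|---|---|---|
| PEC with known rates | 2 | 2 | 2 | 2 | 2 |
| **Optimal learning, $\alpha(\kappa)$** | **2.39** | **2.85** | **3.56** | **4.01** | **5.65** |
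| Algorithm 1 without the filter, $1+\sqrt\kappa$ | 2.41 | 3.00 | 4.16 | 5.12 | 11.00 |
| Bound of [1] for one gradient at $\sigma=B$ | 8 | 16 | 40 | 68 | 400 |

The optimal exponent tends to $2$ as $\kappa\downarrow1$ and exceeds $4$ for $\kappa\ge17$. For any such fixed $\kappa$, the circuits of Theorem 3.2 cannot be trained to small loss and overhead $O(\Gamma)$ with $\Gamma^4$ shots times a polynomial in their size.

## 5 Related Work

The closest work is [1], which builds on the sparse Pauli–Lindblad form of PEC [3]. Strikis et al. [4] learn quasiprobability weights, and Zhang et al. [5] learn a task-equivalent Pauli–Lindblad model. Both train on Clifford circuits with known inputs and computable ideal outputs. Such reference experiments are the resource that Assumption 3.3 withholds.

The lower bounds of Takagi et al. [6], Tsubouchi et al. [7] and Quek et al. [8] measure the information destroyed by noise. Our bounds also measure the cost of finding the inverse. To our knowledge, neither the exponent $\alpha(\kappa)$ nor the separation in Corollary 3.6 was known.

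Several of our tools have precedents. Chen [9] organizes PEC by the number of inserted errors and truncates the resulting series. Lemma 3.3 is related to the weighted approximation by $e^{-nz}P_n(z)$ studied by Pritsker and Varga [10]. Polyanskiy, Suresh and Wu [11] obtain sharp sample exponents for population recovery from extremal problems for analytic functions. Our subsampling of noise terms follows Maurey's empirical method [12] and random product formulas [13]. The tag in Appendix A.2 is the manipulation detection code of Cramer et al. [14].

## 6 Discussion

Calibration has a quantifiable worst-case value: it reduces the shot exponent from $\alpha(\kappa)$ to $2$. Even coarse calibration helps, because it reduces $\kappa$.

The results have several limits. In the hard instances, the data states are chosen jointly with the noise, so typical tasks may be much easier. The lower bounds rely on observing only the task output. The upper bound competes with given angles and does not optimize them. It also uses a predictor outside the product family of [1], and its classical search is exhaustive. We leave open the optimal exponent for learners confined to that family, and for noise drawn independently of the data.

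## References

[1] M. M. A. Naved, W. Xie, W. Szpankowski, A. Grama. Robust integrated learning and Pauli noise mitigation for parametrized quantum circuits. NeurIPS, 2025.

[2] K. Temme, S. Bravyi, J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Phys. Rev. Lett.* 119, 180509, 2017.

[3] E. van den Berg, Z. K. Minev, A. Kandala, K. Temme. Probabilistic error cancellation with sparse Pauli–Lindblad models on noisy quantum processors. *Nat. Phys.* 19, 1116, 2023.

[4] A. Strikis, D. Qin, Y. Chen, S. C. Benjamin, Y. Li. Learning-based quantum error mitigation. arXiv:2005.07601.

[5] R. Zhang et al. Learning target-equivalent noise channels with applications in Hamiltonian simulation. arXiv:2612.16668.

[6] R. Takagi, H. Tajima, M. Gu. Universal sampling lower bounds for quantum error mitigation. arXiv:2208.09178.

[7] K. Tsubouchi, T. Sagawa, N. Yoshioka. Universal cost bound of quantum error mitigation based on quantum estimation theory. arXiv:2208.09385.

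[8] Y. Quek, D. Stilck França, S. Khatri, J. J. Meyer, J. Eisert. Exponentially tighter bounds on limitations of quantum error mitigation. arXiv:2210.11505.

[9] Y.-H. Chen. Faster probabilistic error cancellation. arXiv:2506.04468.

[10] I. E. Pritsker, R. S. Varga. The Szegő curve, zero distribution and weighted approximation. *Trans. Amer. Math. Soc.* 349, 4085–4105, 1997.

[11] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[13] E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.* 123, 070503, 2019.

[14] R. Cramer, Y. Dodis, S. Fehr, C. Padró, D. Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. EUROCRYPT, 2008.

[15] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

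# A Appendix

## A.1 Preliminaries

**Lemma A.1.** *Let $S$ index a random instance with fixed labels, and suppose $\mathbb E_S\,g_t^S(q)^2\le\eta$ for all $t,q$. For a learner using at most $N$ shots, let $\mathbb P$ be the joint law of $S$, the transcript and the output. Let $\mathbb P_0$ be this law when all outcomes are replaced by fair coins. Then every event $\mathcal E$ satisfies*
$$\mathbb P(\mathcal E)\le\mathbb P_0(\mathcal E)+4N\eta+\sqrt{N\eta}.$$

*Proof.* Let $\mathcal H$ be the event that some shot has $|g_t^S(q)|>1/2$. Let $\mathbb P_1$ be the law in which only those shots are replaced by fair coins. The laws $\mathbb P$ and $\mathbb P_1$ agree outside $\mathcal H$, so $\mathbb P(\mathcal E\cup\mathcal H)=\mathbb P_1(\mathcal E\cup\mathcal H)$.

Under $\mathbb P_0$ the learner's choices are independent of $S$. Markov's inequality therefore gives $\mathbb P_0(\mathcal H)\le4N\eta$. The relative entropy of a fair coin with respect to a coin of mean $g$ is $-\frac12\ln(1-g^2)$, which is at most $g^2$ for $|g|\le1/2$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le N\eta$. Pinsker's inequality, applied to $\mathcal E\cup\mathcal H$, completes the proof. $\square$

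**Lemma A.2.** *Let $\nu$ be a large integer, and write*
$$\Phi(z)=\exp\Big(\frac\nu2\big(z^{-1}-z\big)\Big)=\sum_{k\in\mathbb Z}c_kz^k.$$
*Some index $n\ge\nu-O(\nu^{1/3})$ maximizes $|c_k|$, and $|c_n|=\Omega(\nu^{-1/3})$.*

*Proof.* The generating function of the Bessel functions gives $c_k=(-1)^kJ_k(\nu)$. Since $|c_{-k}|=|c_k|$ and $c_k\to0$, there is a maximizer $n\ge0$. We use two classical facts [15, §8.2 and §13.74]. First, $\nu^{1/3}J_\nu(\nu)$ tends to a positive constant. Second,
$$J_k(\nu)^2\le\frac2\pi(\nu^2-k^2)^{-1/2}\qquad\text{for integers }0\le k<\nu.$$
The first fact gives $|c_n|=\Omega(\nu^{-1/3})$. If $n<\nu$, the second gives $\nu(\nu-n)\le|c_n|^{-4}=O(\nu^{4/3})$. $\square$

## A.2 Proof of Theorem 3.2

Decrease $s$ by at most $1/2$ so that $\nu$ is an integer. This changes the claimed bound by a factor $\kappa^{O(1)}$. With $n$ from Lemma A.2, put $a_j=c_{n-j}/c_n$. Then $a_0=1$ and $|a_j|\le1$.

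### A.2.1 Construction

Set
$$K=\lceil\kappa s^2\rceil,\qquad m=\lfloor\kappa K\rfloor,\qquad\tau=s/K,\qquad p=(1-e^{-2\tau})/2.$$
Then $\tau\le1/(\kappa s)$ and $\tau-\tau^2\le p\le\tau$. We identify subsets of $[m]$ with bit strings and, through a fixed basis, with elements of $\mathbb F_{2^m}$.

The system has an $m$-qubit register, a $3m$-qubit key and one label qubit. The circuit applies a $Z$ rotation to each register qubit. Each rotation is followed by an $X$ noise term with $B_k=\tau$, so $\|B\|_1\le\kappa s$. The observable is
$$\mathcal M=\sum_{x,S,r,f}|x,S,r,f\rangle\langle x,S,r,f|\otimes\big(\phi Z+\sqrt{1-\phi^2}\,X\big),$$
where $x$ is the register value, $(S,r,f)$ is the key value, and
$$\phi=a_{|x|}\,\mathbf 1[x\subseteq S]\,\mathbf 1[f=r^3+Sr].$$
It is Hermitian and squares to the identity.

Instances are indexed by a uniformly random $K$-subset $S\subseteq[m]$. We take $\lambda_k=\tau\mathbf 1[k\in S]$, so $\|\lambda\|_1=s$. There is one data point for each $y\in\{-1,1\}$. Its register is $|0^m\rangle$, its key is $|S,r,r^3+Sr\rangle$ mixed uniformly over $r$, and its label qubit has $Z=y$. The noiseless output has mean $ya_0=y$, so $\mathcal L_0=0$.

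### A.2.2 Response to a Shot

All states in the circuit are diagonal. The rotations thus have no effect, and any collection of Pauli insertions just adds a fixed bit string. Let $u$ be its register part and $(\delta_1,\delta_2,\delta_3)$ its key part.

If the key part is nonzero, the test on $f$ passes only when
$$\delta_2r^2+(\delta_2^2+\delta_1)r+\delta_2^3+(S+\delta_1)\delta_2+\delta_3=0.$$
This is a nonzero polynomial in $r$ of degree at most two. Hence $g_t^S(q)^2\le4^{1-m}\le\Gamma^{-\alpha(\kappa)}$ for large $s$.

Now suppose the key part is zero, and let $j=|u|$. The noise flips a random set $\omega\subseteq S$. The response is therefore zero unless $u\subseteq S$. When $u\subseteq S$, it is $\pm\gamma_j$, where $\gamma_j=\mathbb E_\omega\,a_{|u\oplus\omega|}$. Cauchy's formula and independence of the flips give
$$\gamma_j=\frac1{c_n}\oint_{|z|=R}\Phi(z)\,z^{-n}\big(1+p(z-1)\big)^{K-j}\big((1-p)z+p\big)^j\frac{dz}{2\pi iz}.$$

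On this circle we have $\kappa/z=\bar z$. The choice of $\nu$ then yields
$$|\Phi(z)e^{sz}|=\Big|\exp\Big(\frac s{\kappa-1}\Big(\frac\kappa z-z\Big)\Big)\Big|=1.$$
Also $|(1-p)z+p|\le R$ and $|z-1|\le2R$. Using $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$ and $0\le s-(K-j)p\le(s+j)\tau$, we get
$$\begin{aligned}|1+p(z-1)|^{K-j}&\le\exp\big(s(\operatorname{Re}z-1)+2R(s+j)\tau+2\kappa s\tau\big)\\&\le|e^{sz}|\,e^{-s+4+2j/s}.\end{aligned}$$
Combining these estimates,
$$|\gamma_j|\le|c_n|^{-1}e^{4+2j/s}\,e^{-s}R^{j-n}.\tag{5}$$

### A.2.3 Averaging over the Hidden Set

We have
$$\Pr_S[u\subseteq S]\le(K/m)^j,\qquad K/m\le\min\{1,(1+1/m)/\kappa\}.$$
Let $j_0=\nu+2s/\ln\kappa$. Then $j_0=O(s)$ and $\kappa^{j_0}=\Gamma^{\alpha(\kappa)}$.

If $j>j_0$, the bound $|g_t^S|\le1$ gives $\mathbb E_S\,g_t^S(q)^2\le(K/m)^{j_0}=O(\Gamma^{-\alpha(\kappa)})$. If $j\le j_0$, then (5) gives $\mathbb E_S\,g_t^S(q)^2=O(c_n^{-2}e^{-2s}\kappa^{-n})$. By Lemma A.2, the hypothesis of Lemma A.1 therefore holds with
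$$\eta=\Gamma^{-\alpha(\kappa)}\kappa^{O(s^{1/3})}.$$

Under $\mathbb P_0$ the output $w$ is independent of $S$, so $\mathbb E_0|F_w(t)|\le\sqrt{C\eta}$. Since $(y-[F])^2\ge1-2|F|$, success requires $\mathbb E_t|F_w(t)|\ge(1-\varepsilon)/2$. Markov's inequality and Lemma A.1 give
$$\frac23\le\frac{2\sqrt{C\eta}}{1-\varepsilon}+4C\eta+\sqrt{C\eta}.$$
Thus $C=\Omega(1/\eta)$. $\square$

## A.3 Proof of Lemma 3.3

We glue the constant $1$ to a multiple of the reciprocal of the generating function used in the lower bound. Put
$$\xi=\Big(\frac{\ln s}s\Big)^{1/3},\qquad n_+=\big\lceil\nu+(10+\nu/s)\,s^{1/3}\ln^{2/3}s\big\rceil,$$
$$\Psi(z)=s^{-5}z^{n_+}\exp\Big(\frac\nu2\big(z-z^{-1}\big)\Big).$$
For $z=e^{a+i\varphi}$,
$$\ln|\Psi(z)|=-5\ln s+n_+a+\nu\sinh a\cos\varphi.$$

Let $\mathcal C_1$ and $\mathcal C_2$ be the circles of radii $e^{2/s}$ and $e^\xi$. For large $s$ we have $e^{2/s}<e^\xi<\sqrt{\kappa_0}-1/s$. On $\mathcal C_1$, $|\Psi|=O(s^{-5})$. On $\mathcal C_2$, the inequality $\sinh\xi\le\xi+\xi^3$ gives
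$$\ln|\Psi|\ge-5\ln s+(n_+-\nu)\xi-\nu\xi^3\ge5\ln s.$$
Hence $f_1=\log(1+\Psi)$ is analytic near $\mathcal C_1$, and $f_2=\log(1+1/\Psi)$ is analytic near $\mathcal C_2$. Each is $O(s^{-5})$ on its circle.

For $b=1,2$ and $z\notin\mathcal C_b$, define
$$H_b(z)=\frac1{2\pi i}\oint_{\mathcal C_b}\frac{f_b(\zeta)}{\zeta-z}\,d\zeta.$$
By the Laurent decomposition, the inner and outer branches of $H_b$ both continue slightly across $\mathcal C_b$, where $H_b^{\rm in}-H_b^{\rm out}=f_b$. Set
$$h=e^{H_1-H_2}\times\begin{cases}1&\text{inside }\mathcal C_1,\\1+\Psi&\text{between }\mathcal C_1\text{ and }\mathcal C_2,\\\Psi&\text{outside }\mathcal C_2.\end{cases}$$
The continued pieces agree near $\mathcal C_1$ because $e^{f_1}=1+\Psi$. They agree near $\mathcal C_2$ because $(1+\Psi)e^{-f_2}=\Psi$. Thus $h$ is entire. The construction respects complex conjugation, so its coefficients are real.

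At distance at least $1/s$ from both circles, $|H_1|+|H_2|=O(s^{-4})$. In particular $|h-1|=O(s^{-4})$ on $|z|=e^{1/s}$. Cauchy's estimates bound the $j$th coefficient of $h-1$ by $O(s^{-4})e^{-j/s}$, and summing gives (2).

The circle $|z|=Re^{1/s}$ lies outside $\mathcal C_2$. On it,
$$|v(z)|\le2|\Psi(z)e^{-sz}|=2s^{-5}|z|^{n_+}\Big|\exp\Big(\frac s{\kappa-1}\Big(z-\frac\kappa z\Big)\Big)\Big|.$$
Here $\operatorname{Re}(z-\kappa/z)\le2R\sinh(1/s)$. Moreover $R/(\kappa-1)=O(1)$ and $n_+=O(s)$. So $|v|=O(s^{-5}R^{n_+})$ on this circle. Cauchy's estimates give $G=O(s^{-4}R^{n_+})$, which proves (3). $\square$

## A.4 Proof of Theorem 3.4

### A.4.1 Existence of a Good Candidate

**Lemma A.3.** *With probability $1-O(s^{-1/2})$ over step 1, some candidate has loss at most $\mathcal L_0+4s^{-1/4}$.*

*Proof.* Let $\ell=\|\lambda\|_1\le s-1$, and note that $\tau\le s^{-3}$. For the analysis only, put each $i\in[M]$ into $I$ independently with probability $\lambda_{k_i}/B_{k_i}$. Then $\tau|I|$ has mean $\ell$ and variance at most $\tau\ell\le s^{-2}$. With probability at least $1-1/s$,
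$$\big|\tau|I|-\ell\big|\le s^{-1/2}.$$
Condition on any such set $I$, which is then a candidate. The $k_i$ with $i\in I$ are now independent with law $\lambda/\ell$. Let $\bar\Pi=\sum_k(\lambda_k/\ell)\Pi_k$. If $\ell=0$, then $I$ is empty and we take $\bar\Pi=1$.

Define
$$Y_i=\tau(\bar\Pi-\Pi_{k_i}),\qquad D=e^{(\ell-\tau|I|)(\bar\Pi-1)},\qquad U=D\prod_{i\in I}e^{Y_i}.$$
By (1) and commutativity, $F_I(t)=(h(A_I)Ug_t^0)(0)$. The operator $D$ is deterministic, with $\|D-1\|=O(s^{-1/2})$. The $Y_i$ are independent, have mean zero, and satisfy $\|Y_i\|\le2\tau$.

Let $Q$ be the product of the $e^{Y_i}$ over any fixed subset of $I$. Expanding the exponentials gives
$$\|\mathbb Ee^{Y_i}-1\|\le4\tau^2,\qquad\|\mathbb E(e^{Y_i}\otimes e^{Y_i})-1\|\le16\tau^2.$$
By independence, both $\mathbb EQ$ and $\mathbb E(Q\otimes Q)$ are within $e^{16|I|\tau^2}-1=O(s^{-2})$ of the identity. Expanding the square shows that, for every fixed function $f$,
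$$\mathbb E\big((Qf)(0)-f(0)\big)^2=O(s^{-2})\,\|f\|_\infty^2.\tag{6}$$
Taking $f=Dg_t^0$ gives
$$\|(Ug_t^0)(0)-g_t^0(0)\|_{L^2}=O(s^{-1/2}).\tag{7}$$

It remains to control the filter, which depends on the same random terms as $U$. Expand $A_I^j$ into monomials $\Pi_{k_{i_1}}\cdots\Pi_{k_{i_j}}$. Their coefficients are deterministic and nonnegative, and they sum to at most one. For one monomial, let $I'=\{i_1,\dots,i_j\}$ and condition on the $k_i$ with $i\in I'$. The function
$$f=\Pi_{k_{i_1}}\cdots\Pi_{k_{i_j}}\,D\prod_{i\in I'}e^{Y_i}\,g_t^0$$
is then fixed, and $\|f\|_\infty\le2e^{2j\tau}$. Apply (6) to the factors indexed by $I\setminus I'$, and sum over monomials with the triangle inequality. This yields
$$\|(A_I^jUg_t^0)(0)\|_{L^2}\le3e^{2j\tau}\le3e^{j/(2s)}.$$
By (2), $\|((h(A_I)-1)Ug_t^0)(0)\|_{L^2}=O(s^{-3})$. Together with (7), this gives $\mathbb E(F_I(t)-g_t^0(0))^2=O(1/s)$ for every $t$.

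By Markov's inequality, $\mathbb E_t(F_I(t)-g_t^0(0))^2\le s^{-1/2}$ with probability $1-O(s^{-1/2})$. The lemma follows because $F\mapsto(y-[F])^2$ is $4$-Lipschitz. $\square$

### A.4.2 Estimation and Selection

Fix $k_1,\dots,k_M$, a candidate $I$ and a data index $t$. Since $R^2/M=\tau/s$, the estimate (4) has mean
$$e^{\tau|I|}\sum_jv_j\Big(\frac\tau s\Big)^j\sum_{i_1,\dots,i_j\in I}(\Pi_{k_{i_1}}\cdots\Pi_{k_{i_j}}g_t)(0)=F_I(t).$$
Given $j$, its second moment is
$$e^{2\tau|I|}G^2(\tau|I|/s)^j\le e^{2s}G^2.$$

By Chebyshev's inequality, each group mean is within $1/s$ of $F_I(t)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this accurate with probability at most $e^{-2M}$. There are at most $2^M$ candidates and $\lceil Ms^2\rceil$ sampled data points. So all the medians are accurate with probability $1-o(1)$.

The clipped losses lie in $[0,4]$. By Hoeffding's inequality again, a candidate's loss on the sampled points differs from its loss on $\mathcal D$ by more than $4/s$ with probability at most $2e^{-2M}$. A union bound shows that, with probability $1-o(1)$, step 5 returns a candidate within $O(1/s)$ of the best one. Lemma A.3 now gives the loss guarantee.

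By (3), the number of shots is
$$O(M^2s^4e^{2s}G^2)\le e^{2s}\kappa^{\,\nu+O(s^{1/3}\ln^{2/3}s)}.$$
Finally, every candidate has $|I|\le M/\kappa\le s^4+1$. Its overhead is at most $e^s\|h(A_I)\|\,\|e^{-sA_I}\|\le(1+o(1))e^{2s}$, by (2). $\square$

## A.5 Proofs of Theorem 3.5 and Corollary 3.6

### A.5.1 Construction

Let $d=\lceil s-s^{2/3}\rceil$, $\tau=1/s$ and $p=(1-e^{-2\tau})/2$. Fix a set $E\subseteq\mathbb F_\kappa$ of size $s^2$. The register has one qubit for each point of $E\times\mathbb F_\kappa$. The first layer applies a $Z$ rotation to each register qubit, followed by an $X$ noise term with bound $\tau$. Thus $\|B\|_1=\kappa s$.

An instance is indexed by a uniformly random polynomial $\pi$ over $\mathbb F_\kappa$ of degree less than $d$. The rate is $\tau$ at the points $(a,\pi(a))$, $a\in E$, and zero elsewhere. Thus $\|\lambda\|_1=s$.

Write the coefficients of $\pi$ as a bit string $(\pi_0,\pi')\in\mathbb F_2\times\mathbb F_2^b$, where $2^{b+1}=\kappa^d$. For $r\in\mathbb F_2^b$, set $\pi[r]=\pi_0\oplus\langle\pi',r\rangle$. The data state with label $y\in\{-1,1\}$ is the following mixture of basis states:

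- The register holds a string $\omega'$ with the same law as the noise pattern.
- A key register holds a uniform $r\in\mathbb F_2^b$.
- The work qubits are zero.
- The label qubit has $Z=y(-1)^{|\omega'|+\pi[r]}$.

Let $\operatorname{dec}(x)$ be the polynomial of degree less than $d$ through the first $d$ points marked by $x$. Set it to zero if there are fewer than $d$ marked points or their first coordinates repeat.

After the first layer, the circuit reversibly computes $|x|+\operatorname{dec}(x)[r]\bmod2$ into a work qubit, where $x$ is the register value. It adds this bit to the label qubit with one CNOT and measures $Z$ there. We compile the computation into $\mathrm{poly}(\kappa)$ CNOTs and single-qubit gates, without using the label qubit. We then place a general trainable single-qubit gate on every qubit before and after each CNOT. The angles $\theta^\circ$ realize the computation just described.

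The weight $|\omega'|$ has mean at least $s-1$ and variance at most $s$. It is therefore at least $d$ with probability $1-O(s^{-1/3})$. In that event $\operatorname{dec}(\omega')=\pi$, and the noiseless output is $y$. Hence $\mathcal L_0=o(1)$.

### A.5.2 Response to a Shot

Fix any setting $q$. The first-layer rotations act trivially on diagonal states, and Pauli insertions commute with the noise channels. A shot therefore measures a $\pm1$ observable $O_q$, independent of $\pi$, on the state immediately after the noise.

The partial trace of $O_q$ over the label qubit is zero. To see this, pull $Z$ back through the circuit. The final single-qubit gates turn it into a combination of $X,Y,Z$. The CNOT turns these into $I\otimes X$, $Z\otimes Y$ and $Z\otimes Z$, each traceless on the label qubit. No earlier gate couples that qubit to the others.

Consequently, only the $Z$ component of the label state contributes. With $\omega$ the independent noise pattern, the register factor of that component is
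$$\mathbb E_{\omega,\omega'}\,(-1)^{|\omega'|}\,|\omega\oplus\omega'\rangle\langle\omega\oplus\omega'|=\Gamma^{-1}|0\rangle\langle0|.$$
Indeed, on each of the $s^2$ noisy qubits, the coefficient of $|1\rangle\langle1|$ cancels. The coefficient of $|0\rangle\langle0|$ is $(1-p)^2-p^2=e^{-2\tau}$. It follows that
$$g_t^\pi(q)=y_t\,\Gamma^{-1}(-1)^{\pi_0}\;\mathbb E_r\big[(-1)^{\langle\pi',r\rangle}o_q(r)\big],\tag{8}$$
where
$$o_q(r)=\tfrac12\operatorname{tr}\big[O_q\,(|0,r,0\rangle\langle0,r,0|\otimes Z)\big]\in[-1,1].$$
Parseval's identity gives
$$\mathbb E_\pi\,g_t^\pi(q)^2\le\Gamma^{-2}2^{-b}=2\Gamma^{-2}\kappa^{-d}=:\eta.$$

By (8), the value $y_tF_w(t)$ is the same for both data points, and it changes sign when $\pi_0$ is flipped. Under $\mathbb P_0$ the output $w$ is independent of $\pi$. So this value is positive with probability at most $1/2$, and otherwise $\mathcal L(w)\ge1$.

For $N\le\Gamma^2\kappa^{d-1}$ we have $N\eta\le2/\kappa=o(1)$. Lemma A.1 gives $\mathbb P(\mathcal L(w)<1)\le1/2+o(1)$. Averaging over $\pi$ yields the instance required in Theorem 3.5. $\square$

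### A.5.3 Proof of Corollary 3.6

Take $\kappa=2^s$. Then $L=2^{\Theta(s)}$ and $\Gamma=\mathrm{poly}(L)$, while the bound of Theorem 3.5 is $2^{(1-o(1))s^2}=L^{\Omega(\log L)}$.

To calibrate, run the first layer on $|0\cdots0\rangle$ and measure every register qubit. Each noisy qubit flips with probability at least $1/(2s)$, and the others never flip. After $O(s\log s)$ runs, all noisy qubits have been found with probability $1-o(1)$, which determines $\lambda$. PEC at $\theta^\circ$ then has loss $\mathcal L_0=o(1)$ and overhead $\Gamma$. $\square$
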